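# A Short Convergence Proof for an Inexact Interior-Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given for the convergence theorem of Harju Johansson and Hansson: their inexact interior-point method for semidefinite programming either reaches a solution, or all its limit points are solutions. As in the original proof, the constraint operator has full rank, the solver errors are confined to the two feasibility equations, and the scaling matrices satisfy two conditions that hold for the Nesterov-Todd scaling. The residual after a step is written as a convex combination of two points in one convex cone. This reduces all line-search tests other than semidefiniteness to a single inequality. The upper bound on the centering parameter may be any number below 1, rather than at most 1/2.

**Keywords:** Semidefinite programming; Interior-point methods; Inexact search directions; Global convergence

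## 1 Introduction and motivation

This work concerns the interior-point method that Harju Johansson and Hansson (2010), abbreviated HJH below, designed for semidefinite programs (SDPs) in system analysis. The method takes its search directions from a truncated iterative solver. Their main result, Theorem A.3, assumes that the constraint operator has full rank. It states that either some iterate satisfies the Karush-Kuhn-Tucker (KKT) conditions, or every limit point does. A simpler proof is given here, under the hypotheses on solver errors and scaling that the original proof uses, see Section 4.

The proof in HJH builds on Polak (1971) and Ralph and Wright (1997), and it is the only earlier proof of the theorem known to me. Related results concern other algorithms. In Bellavia and Pieraccini (2004) global convergence is shown for an inexact SDP version of the Kojima-Megiddo-Mizuno method. In Zhou and Toh (2004) and Pougkakiotis and Gondzio (2021) polynomial iteration bounds are derived for inexact infeasible methods.

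In HJH the line-search tests are treated one at a time. This takes five successive bounds on the step length, each uniform over a ball, together with a Taylor remainder estimate and a series of lemmas on closed sets. The simplification made here is to collect the centering term, the solver errors and the second-order term into one point. If that point lies in a certain convex cone, then convexity gives the feasibility and centrality tests together, and a trace gives the decrease test.

The other ingredients are known. The expansion of the complementarity product along a step is standard, and is used in HJH. Convex sets in the range of the residual map appear in the potential reduction methods of Wang, Monteiro and Pang (1996) and Monteiro and Pang (1999). Examining the last rejected step is the usual way to analyze the Armijo rule, see Bertsekas (1999). Lemma 3.1 is due to Shida, Shindoh and Kojima (1998) and Todd, Toh and Tütüncü (1998), and its proof below is the Kronecker product argument of the latter paper written with traces. For the symmetrization operator and the eigenvalue comparison in Lemma 5.1, see Zhang (1998). All lemmas are proved in full.

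The symmetric $N\times N$ matrices with a fixed block-diagonal pattern, possibly a single block, form the space $\mathbb S$, with $\langle X,Y\rangle=\operatorname{Tr}(XY)$. All norms are induced by inner products, so matrices carry the Frobenius norm. The mean eigenvalue of $M\in\mathbb S$ is written $\mu(M)=\operatorname{Tr}(M)/N$.

## 2 Problem Definition

Let $\mathcal Y$ be a Euclidean space, let $\mathcal A:\mathcal Y\to\mathbb S$ be linear, and let $b\in\mathcal Y$ and $M_0\in\mathbb S$. Consider

$$
\min\ \langle b,y\rangle\quad\text{s.t.}\quad \mathcal A(y)+M_0=S,\quad S\succeq0, \tag{1}
$$

with dual variable $Z\in\mathbb S$. The problem in HJH is the case $y=(P,x)$, $b=C\oplus c$ and $N=n_i(n+m)$. Full rank of $\mathcal A$ means injectivity.

For $z=(y,S,Z)$ the feasibility residuals and the duality measure are

$$
\mathcal K_p(z)=\mathcal A(y)+M_0-S,\qquad \mathcal K_d(z)=\mathcal A^*(Z)-b,\qquad \nu(z)=\langle Z,S\rangle/N .
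$$

If $S,Z\succeq0$, then $\langle Z,S\rangle=\|Z^{1/2}S^{1/2}\|^2\ge0$, with equality exactly when $ZS=0$. The set of KKT points is therefore

$$
\mathcal S=\{z\mid S\succeq0,\ Z\succeq0,\ \mathcal K_p(z)=0,\ \mathcal K_d(z)=0,\ \nu(z)=0\}. \tag{2}
$$

## 3 Inexact interior-point method

A scaling matrix is a nonsingular matrix $R$ with the block pattern of $\mathbb S$. Put

$$
\mathcal H_R(X)=\tfrac12\big(R^{-1}XR+(R^{-1}XR)^T\big),\qquad
\mathcal K_R(z)=\big(\mathcal K_p(z),\ \mathcal K_d(z),\ \mathcal H_R(ZS)\big).
$$

Note that $\mu(\mathcal H_R(ZS))=\nu(z)$. The derivative of $\mathcal K_R$ at $z$ is

$$
\mathcal J_{z,R}(\Delta z)=\big(\mathcal A(\Delta y)-\Delta S,\ \ \mathcal A^*(\Delta Z),\ \ \mathcal H_R(\Delta Z\,S+Z\,\Delta S)\big).
$$

With $\nu=\nu(z)$, an inexact search direction is any $\Delta z$ such that

$$
\mathcal J_{z,R}(\Delta z)=-\mathcal K_R(z)+(e_p,\,e_d,\,\sigma\nu I),\qquad \|(e_p,e_d)\|\le\epsilon\sigma\beta\nu/2 . \tag{3}
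$$

Here $e_p$ and $e_d$ are the errors left by the solver, $\sigma$ is the centering parameter, and $\epsilon$ and $\beta$ are constants fixed in Section 4. The next lemma shows that such directions exist.

**Lemma 3.1:** *If $\mathcal A$ has full rank, $S\succ0$, $Z\succ0$ and $\mathcal H_R(ZS)\succ0$, then $\mathcal J_{z,R}$ is invertible.*

*Proof* The domain and codomain have the same dimension, so it suffices to prove injectivity. Let $\mathcal J_{z,R}(\Delta z)=0$. The first two components give

$$
\langle\Delta Z,\Delta S\rangle=\langle\mathcal A^*(\Delta Z),\Delta y\rangle=0 .
$$

Apply $X\mapsto R^{-1}XR^{-T}$ to $Z$ and $\Delta Z$, and $X\mapsto R^TXR$ to $S$ and $\Delta S$, keeping the names. Definiteness and the above orthogonality are preserved. Now $\mathcal H_I(ZS)\succ0$, and the third component reads

$$
\mathcal L(\Delta Z)+Z\,\Delta S+\Delta S\,Z=0,\qquad\text{where }\ \mathcal L(X)=SX+XS. \tag{4}
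$$

The operator $\mathcal L$ is self-adjoint and positive definite on $\mathbb S$, since $\langle X,\mathcal L(X)\rangle=2\operatorname{Tr}(XSX)$. Hence $\Delta S=SY+YS$ for some $Y\in\mathbb S$. The inner product of (4) with $Y$ is

$$
0=\langle\Delta Z,\Delta S\rangle+2\operatorname{Tr}(YZ\,\Delta S)=2\operatorname{Tr}\big(Y\mathcal H_I(ZS)Y\big)+2\langle YZY,S\rangle .
$$

The last term is nonnegative, and the one before it is positive unless $Y=0$. Thus $\Delta S=0$, and (4) gives $\Delta Z=0$. Finally $\mathcal A(\Delta y)=0$, so $\Delta y=0$. $\square$

## 4 Algorithm

Fix parameters

$$
\eta,\kappa,\chi\in(0,1),\qquad\beta>0,\qquad\gamma\ge N,\qquad0<\sigma_{\min}\le\sigma_{\max}<1,\qquad0\le\epsilon<2 .
$$

Define

$$
\mathcal C=\big\{(p,d,M)\in\mathbb S\times\mathcal Y\times\mathbb S\ \big|\ \|p\|\le\beta\mu(M),\ \ \|d\|\le\beta\mu(M),\ \ \eta\mu(M)I\preceq M\preceq\gamma\mu(M)I\big\}.
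$$

This is a convex cone, because $\mu$ is linear. The neighborhood used in HJH is

$$
\Omega(R)=\{z\mid S\succeq0,\ Z\succeq0,\ \mathcal K_R(z)\in\mathcal C\}.
$$

A step length $t$ is called *acceptable* if

$$
z+t\Delta z\in\Omega(R)\qquad\text{and}\qquad\nu(z+t\Delta z)\le\big(1-t\kappa(1-\sigma)\big)\nu(z). \tag{5}
$$

**Algorithm 1** Start from a point $z_0$ that belongs to $\Omega(R)$ for some $R$. For $j=0,1,\dots$:

1. Stop if $z_j\in\mathcal S$.
2. Select $\sigma_j\in[\sigma_{\min},\sigma_{\max}]$ and a scaling matrix $R_j$.
3. Find $\Delta z_j$ satisfying (3) for $z_j$, $R_j$ and $\sigma_j$.
4. Let $\alpha_j$ be the first acceptable number among $1,\chi,\chi^2,\dots$, and set $z_{j+1}=z_j+\alpha_j\Delta z_j$.

Two properties of the scaling matrices are used.

- **(R1)** $z_j\in\Omega(R_j)$.
- **(R2)** $R_j$ and $R_j^{-1}$ are bounded along every subsequence on which $S_j$ and $Z_j$ converge to positive definite matrices.

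The notation in HJH suppresses $R$, but both properties enter the proof there. The first is used in their inequality (A24), and the second in the bound on $\mathcal H(\Delta Z\Delta S)$ that follows it.

The errors in (3) are also as in that proof. Their Lemma A.2 assumes $\epsilon<1$ and, in (A6), that the third equation holds exactly. Their algorithm listing does not repeat these two conditions, but Appendix A shows that the theorem is false if either is simply omitted. Their alternation between $\sigma_{\min}$ and $\sigma_{\max}\le1/2$ is a special case of Step 2, and their stopping tolerance only truncates the sequence.

### 4.1 The Nesterov-Todd scaling matrix

For $S,Z\succ0$ the matrix $W=S^{-1/2}(S^{1/2}ZS^{1/2})^{1/2}S^{-1/2}$ satisfies $WSW=Z$. A Nesterov-Todd (NT) scaling matrix is any scaling matrix with $RR^T=W$, see Todd, Toh and Tütüncü (1998). In this convention, the factorization routine in Section 4.1 of HJH returns $R^{-T}$.

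Both properties hold automatically for this choice. The matrix $R^{-1}ZSR=(R^TSR)^2$ is symmetric, so $\mathcal H_R(ZS)$ has the eigenvalues of $ZS$. By Lemma 5.1 below, a point outside $\mathcal S$ that lies in some $\Omega(R')$ therefore has an NT matrix $R$ and lies in $\Omega(R)$. This gives (R1). Property (R2) holds because $W$ is continuous in $(S,Z)$, while $\|R\|^2=\operatorname{Tr}(W)$ and $\|R^{-1}\|^2=\operatorname{Tr}(W^{-1})$.

## 5 Convergence Proof

### 5.1 Convergence of the algorithm

Two lemmas prepare for the theorem. The first keeps the iterates in the interior, and the second handles the line search.

**Lemma 5.1:** *Let $z\in\Omega(R)$ and $\nu=\nu(z)$. Then the eigenvalues of $ZS$ lie in $[\eta\nu,\gamma\nu]$, and hence*

$$
\det Z\,\det S\ge(\eta\nu)^N. \tag{6}
$$

*If $z\notin\mathcal S$, then $\nu>0$ and $S,Z\succ0$.*

*Proof* The eigenvalues of $ZS$ are those of $S^{1/2}ZS^{1/2}$, so they are real. Each equals $v^T\mathcal H_R(ZS)v$ for a real unit eigenvector $v$ of $R^{-1}ZSR$, and thus lies in $[\eta\nu,\gamma\nu]$. If $\nu=0$, then both feasibility residuals vanish and $z\in\mathcal S$. If $\nu>0$, then (6) gives $S,Z\succ0$. $\square$

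**Lemma 5.2:** *Define the positive constant*

$$
\theta=\min\big\{\sigma_{\min}(1-\eta)/2,\ \ \sigma_{\min}(1-\epsilon/2),\ \ (1-\kappa)(1-\sigma_{\max})\big\}.
$$

*Let $z\in\Omega(R)$ and $\sigma\in[\sigma_{\min},\sigma_{\max}]$, and let $\Delta z$ satisfy (3). Then $t\in(0,1]$ is acceptable whenever*

$$
S+t\Delta S\succeq0,\qquad Z+t\Delta Z\succeq0,\qquad t\,\|\mathcal H_R(\Delta Z\,\Delta S)\|\le\theta\nu(z). \tag{7}
$$

The proof is given in Section 5.2.

**Theorem 5.3:** *Let $\mathcal A$ have full rank, and let the scaling matrices satisfy (R1) and (R2), as the NT matrices do. Then every iteration of Algorithm 1 can be carried out, and either*

- *$z_j\in\mathcal S$ for some $j$, or*
- *every limit point of $\{z_j\}$ lies in $\mathcal S$.*

**Remark 1:** As in HJH, the theorem does not assert that a limit point exists.

*Proof* Write $\nu_j=\nu(z_j)$. If $z_j\notin\mathcal S$, then $\nu_j>0$ and $S_j,Z_j\succ0$ by (R1) and Lemma 5.1. A direction therefore exists by Lemma 3.1. For any such direction (7) holds for all small $t$, so the line search ends.

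Suppose that the algorithm never stops, and that $z_j\to\hat z$ along a subsequence. By (5), the whole sequence $\nu_j$ decreases to $\hat\nu=\nu(\hat z)$. If $\hat\nu=0$, then the bounds $\|\mathcal K_p(z_j)\|,\|\mathcal K_d(z_j)\|\le\beta\nu_j$ and $S_j,Z_j\succeq0$ give $\hat z\in\mathcal S$. It remains to rule out $\hat\nu>0$. From now on $j$ runs through the subsequence.

*The directions are bounded.* Passing to the limit in (6) gives $\hat S,\hat Z\succ0$. By (R2) the subsequence can be thinned so that $R_j$ tends to a nonsingular $\hat R$, and then $\mathcal H_{\hat R}(\hat Z\hat S)\succeq\eta\hat\nu I$ by (R1). The operators $\mathcal J_{z_j,R_j}$ converge to $\mathcal J_{\hat z,\hat R}$, which is invertible by Lemma 3.1. The right-hand sides in (3) are bounded, and hence so are the $\Delta z_j$.

*An acceptable step is rejected.* By (5),

$$
\kappa(1-\sigma_{\max})\,\hat\nu\,\alpha_j\le\nu_j-\nu_{j+1}\to0 .
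$$

Thus $\alpha_j\to0$, and for large $j$ the step $t_j=\alpha_j/\chi$ was tried and rejected. However,

$$
S_j+t_j\Delta S_j\to\hat S\succ0,\qquad Z_j+t_j\Delta Z_j\to\hat Z\succ0,\qquad t_j\|\mathcal H_{R_j}(\Delta Z_j\Delta S_j)\|\to0<\theta\hat\nu .
$$

By Lemma 5.2, $t_j$ is acceptable for large $j$, which is a contradiction. $\square$

**Remark 2:** The line search above keeps $R_j$ fixed, as does the proof in HJH. With NT scaling one may instead test each trial point outside $\mathcal S$ using its own NT matrix. By Section 4.1 this variant accepts every step that satisfies (5), and it retains (R1), (R2) and the decrease of $\nu$. The proof applies to it unchanged.

### 5.2 Proof of Lemma 5.2

Write $\nu=\nu(z)$. The map $\mathcal K_R$ is quadratic, so (3) gives the exact identity

$$
\mathcal K_R(z+t\Delta z)=(1-t)\,\mathcal K_R(z)+t\,(e_p,e_d,M),\qquad M=\sigma\nu I+t\,\mathcal H_R(\Delta Z\,\Delta S). \tag{8}
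$$

By (7), the eigenvalues of $M$ and their mean $\mu=\mu(M)$ lie in $[(\sigma-\theta)\nu,(\sigma+\theta)\nu]$. The three terms in the definition of $\theta$ give, in order,

$$
\eta(\sigma+\theta)\le\sigma-\theta,\qquad\epsilon\sigma/2\le\sigma-\theta,\qquad\sigma+\theta\le1-\kappa(1-\sigma).
$$

The first inequality yields $M\succeq\eta\mu I\succeq0$, and then also $M\preceq\operatorname{Tr}(M)I\preceq\gamma\mu I$. The second yields $\|e_p\|,\|e_d\|\le\beta\mu$. Hence $(e_p,e_d,M)\in\mathcal C$, and (8) is a convex combination of two points of $\mathcal C$. Together with the semidefiniteness in (7), this shows that $z+t\Delta z\in\Omega(R)$.

Taking mean eigenvalues in the last component of (8), and using the third inequality, gives

$$
\nu(z+t\Delta z)=(1-t)\nu+t\mu\le\big(1-t\kappa(1-\sigma)\big)\nu .\qquad\square
$$

## 6 Conclusions

The convergence theorem of HJH has been derived from the identity (8), the invertibility of the Newton operator and one limit argument, under the hypotheses used in the original proof. Only elementary linear algebra and compactness were needed. The same argument allows $\epsilon<2$ and $\sigma_{\max}<1$. In particular it covers the value $\sigma_{\max}=0.9$, which HJH use in their experiments and note to be outside the range of their proof.

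## Appendix A: The conditions on the solver errors

This appendix is not needed for the proof. Suppose that an error $e_c$ is also allowed in the third component of (3), with the tolerance imposed on $\|(e_p,e_d,e_c)\|$. The conclusion of Theorem 5.3 can then fail in each of the following cases:

- $\epsilon>2$ and $e_c=0$;
- $\epsilon\beta>2$ and $e_c=-\sigma\nu$, where $\epsilon$ may be below 1.

Take $N=1$, $\mathcal A(y)=y$, $M_0=0$ and $b=1$, so that scaling has no effect. In iteration $j$ put

$$
\tau=\sigma\nu+e_c\in[0,\sigma\nu],\qquad e_d=0,\qquad e_p=\beta\tau+\delta_j\nu,\qquad\delta_j\in[\delta,2\delta].
$$

In both cases the tolerance is met if $\delta>0$ is small enough. Let $g=\beta\nu-\mathcal K_p$. Start with $S=Z=1$, and choose $y$ so that $0<g_0<\min(\delta,\beta)$. Then $Z$ remains 1 and $\mathcal K_p$ remains nonnegative. A step $t$ gives

$$
\nu(t)=(1-t)\nu+t\tau,\qquad g(t)=(1-t)g-t\delta_j\nu ,
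$$

and it is acceptable exactly when $g(t)\ge0$.

Choose $\delta_j$ outside the countable set of values for which some $g(\chi^k)$ vanishes. Then $g_j>0$ for all $j$, so every line search ends and the algorithm never stops. Moreover,

$$
\nu_j-\nu_{j+1}\le\alpha_j\nu_j\le(g_j-g_{j+1})/\delta ,
$$

and summation gives $\nu_j\ge1-g_0/\delta>0$. The iterates are bounded, since $0\le S\le1$ and $0\le y-S\le\beta$. They therefore have limit points, and none of these lies in $\mathcal S$.
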